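# Clustering Point Sets in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In sets clustering, each of $m$ point sets, of total size $n$, must be assigned whole to one of $k$ centers. We minimize the total cost, where a set pays the maximum, the sum, or the sum of squares of the distances from its points to its center. This includes $k$-median and $k$-means. Distances are measured in an arbitrary norm on $\mathbb{R}^d$, given by an oracle.

We show that the complexity of $(1+\varepsilon)$-approximation is exponential in the fat-shattering dimension of the norm, by giving an algorithm and an unconditional lower bound. As a consequence, the norms that embed with bounded distortion in a Banach space admit schemes with running time $F(k,\varepsilon)\,\mathrm{poly}(n,d)$ if and only if the space has nontrivial type. In that case $O_{k,\varepsilon}(\log^3 n)$ candidate centers serve *every* $k$-partition of the input almost optimally, in any dimension.

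**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** Clustering, $k$-median, $k$-means, normed spaces, regularity lemma

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centers minimizing the sum of the distances, or squared distances, from the input points to their nearest centers. In high dimensions their difficulty depends heavily on the norm. For the Euclidean norm, [14] gave a $(1+\varepsilon)$-approximation in time $F(k,\varepsilon)\,\mathrm{poly}(n,d)$. We call such an algorithm an *efficient scheme*. Approximation schemes for fixed $k$ are also known in $\ell_1$ [18]. In $\ell_\infty$, however, factors $2-\varepsilon$ for $k$-median and $4-\varepsilon$ for $k$-means are NP-hard for constant $k$ [5].

Abbasi et al. [1] asked which objectives and spaces admit efficient schemes. Two general sufficient conditions are known. The sampling property of [2] requires a good center for a cluster to be computable from a constant size sample of it. The algorithmic scatter dimension of [1] requires a good center to be found after boundedly many counterexamples, much as in online learning. Online convex optimization, though, has dimension-free guarantees only in spaces with an equivalent uniformly convex norm [20]. We show that the boundary for clustering lies strictly further out.

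### Sets Clustering in a Normed Space

We work with the *sets clustering problem* of Xu and Xu [24], in the framework of Hossain and Raichel [11]. The input is a collection $\mathcal P=\{P_1,\dots,P_m\}$ with $n=\sum_i|P_i|$. Assigning $P_i$ to a center $c$ costs $f_\beta(c,P_i)$, the maximum ($\beta=\infty$), sum ($\beta=1$), or sum of squares ($\beta=2$) of the distances from $c$ to the points of $P_i$. The objective $cost_{1,\beta}$ adds up these costs. In Euclidean space, replacing each set by one representative gives ratios $3+\varepsilon$ for $\beta=1$ [24], $2+\varepsilon$ for $\beta=\infty$, and $1+\varepsilon$ for $\beta=2$ [11].

We instead keep each set as a convex function of the center, and prove a regularity lemma for convex functions. The bounds depend on the fat-shattering dimension $\mathrm{fat}_\gamma$ of the norm (Definition 2).

- **Algorithm:** In Section 4 we give, for every norm and all three objectives, a $(1+\varepsilon)$-approximation in time
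$$2^{\mathrm{poly}(k/\varepsilon)\,(1+\mathrm{fat}_\gamma)}\; n^{1+o(1)}\,\mathrm{poly}(d),\qquad \gamma=\mathrm{poly}(\varepsilon/k).$$
This is an efficient scheme for the $\ell_p$ and Schatten $p$-norms with $1<p<\infty$. For the trace norm it takes polynomial time when $k$ and $\varepsilon$ are fixed.
- **All partitions at once:** The algorithm computes one list of centers, of size polylogarithmic in $n$, that is nearly optimal for every partition. It therefore handles constraints such as capacities. For $\beta=\infty$, we also show that polylogarithmically many points of each set determine the cost of every partition up to a factor $1\pm\varepsilon$.
- **Lower bound:** In Section 5 we start from any norm, add Euclidean coordinates, and perturb the result by a factor of at most 2. Then $2^{\Omega(\mathrm{fat}_\gamma)}$ oracle calls are necessary for $\varepsilon=\gamma/25$, up to an additive polynomial term. This holds already for 2-median and 2-means on single points.
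- **Characterization:** In Section 5.1 we conclude that, up to bounded distortion, efficient schemes exist exactly in Banach spaces of nontrivial type. Some of these spaces are not reflexive [13], and so have no equivalent uniformly convex norm.

To our knowledge no such characterization was known for $k$-median or $k$-means. It concerns classes of norms closed under bounded distortion, and one particular norm may be easier than its perturbations. We do not treat the objectives of [11] that take a maximum over the sets.

For constrained Euclidean clustering, [7, 4] constructed short random lists that succeed for each fixed partition, and [6] gave deterministic sketches preserving the costs of all partitions. When $d$ is constant and $k$ is large, [8] gave $k$-median schemes that only need the centers to be low dimensional. Ivanov [12] showed that type also characterizes the spaces with a dimension-free Helly theorem. Our regularity lemma combines the energy increment argument of Frieze and Kannan [10], in the form given in [22], with Maurey's sampling argument [19]. The additional idea is to take the test functions from dual certificates of convex programs.

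## 2 Setup

Let $E=(\mathbb{R}^d,\|\cdot\|)$ have unit ball $B$, dual norm $\|\cdot\|_*$, and dual unit ball $B^*$. Given $x$, the oracle returns $\|x\|$ and some $u\in B^*$ with $u(x)=\|x\|$. We use the real RAM model. We assume that $B$ lies between centered Euclidean balls of radii $d^{-O(1)}$ and $d^{O(1)}$, up to constant factors. By John's theorem every norm has this form in suitable coordinates. Throughout, $n\ge2$ and $0<\varepsilon\le 1/2$.

The local costs are:

- $f_\infty(c,P)=\max_{p\in P}\|c-p\|$
- $f_1(c,P)=\sum_{p\in P}\|c-p\|$
- $f_2(c,P)=\sum_{p\in P}\|c-p\|^2$

Fix $\beta$. Let $cost_{1,\beta}(C,\mathcal P)=\sum_i\min_{c\in C}f_\beta(c,P_i)$, and let $opt$ be its minimum over sets $C$ of $k$ centers. For a partition $\mathcal Q=(Q_1,\dots,Q_k)$ of $[m]$, with empty parts allowed, and a set $L\subseteq\mathbb{R}^d$, define
$$pcost(\mathcal Q,L)=\sum_{j=1}^k\min_{c\in L}\sum_{i\in Q_j}f_\beta(c,P_i),\qquad pcost(\mathcal Q)=pcost(\mathcal Q,\mathbb{R}^d).$$
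Note that $opt=\min_{\mathcal Q}pcost(\mathcal Q)$.

We write $f_\beta(c,P_i)=w_i\,g_i(c)^z$. For $\beta=\infty,1,2$ respectively, $g_i(c)$ is the maximum, mean, or root mean square of the distances, $w_i$ is $1,|P_i|,|P_i|$, and $z$ is $1,1,2$. The triangle inequality and convexity of the norm give the following.

▶ **Observation 1.** *Each $g_i$ is convex. If $\mu_i$ is the centroid of $P_i$, then for all $c,c'$,*
$$\|c-\mu_i\|\le g_i(c),\qquad |g_i(c)-g_i(c')|\le\|c-c'\|\le g_i(c)+g_i(c').$$
*With $|P_i|$ oracle calls one obtains a subgradient of $g_i^z$ at $c$ of dual norm at most $z\,g_i(c)^{z-1}$. For $\beta=\infty$ it is a subgradient of the distance to a furthest point of $P_i$.*

▶ **Definition 2.** *For $0<\gamma\le1$, $\mathrm{fat}_\gamma(E)$ is the largest $M$ for which there are $\varphi_1,\dots,\varphi_M\in B^*$ with the following property. For every $\sigma\in\{\pm1\}^M$, some $v\in B$ has $\varphi_i(v)=\gamma\sigma_i$ for all $i$.*

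This quantity is nonincreasing in $\gamma$. Our algorithms are given its value, or an upper bound to use in its place. We use three known results. The first is Elton's theorem [9], with the bounds of [16].

▶ **Lemma 3** ([9, 16]). *There is an absolute constant $c_0\in(0,1)$ such that, if $0<\delta\le1$ and $t>\mathrm{fat}_{c_0\delta}(E)/(c_0\delta)^2$, then all $u_1,\dots,u_t\in B^*$ satisfy $\mathbb E\|\sum_l\sigma_lu_l\|_*\le\delta t$ for independent uniform signs $\sigma_l$.*

Indeed, by the cited theorem, a larger expectation yields at least $(c_0\delta)^2t$ of the $u_l$ that satisfy $\|\sum a_lu_l\|_*\ge c_0\delta\sum|a_l|$ for all scalars $a_l$. By Hahn–Banach, these have the property in Definition 2 with $\gamma=c_0\delta$.

The second result is the ellipsoid method with accuracy certificates.

▶ **Lemma 4** ([17]). *Let $G$ be convex on $B$, with an oracle returning subgradients $\nabla G(x)\in B^*$. With $\mathrm{poly}(d,\log(1/\delta))$ operations and oracle calls, one can find points $x_e\in B$ and weights $\lambda_e\ge0$ summing to 1 such that $\sum_e\lambda_e\nabla G(x_e)(x_e-y)\le\delta$ for all $y\in B$.*

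▶ **Lemma 5** ([3, Section 5]). *In any metric space, $D^z$-sampling selects $k$ of $n$ given points using $O(nk)$ distance evaluations. The expected sum of $z$th powers of distances to the selected points is at most $O(\log(k+1))$ times the optimum.*

## 3 A Regularity Lemma for Convex Functions

In this section $G_1,\dots,G_m$ are convex functions on $B$ with subgradients in $B^*$, and $\pi$ is a probability vector on $[m]$. A vector $\alpha\in[0,1]^m$ represents a fractional cluster, with cost $G_\alpha=\sum_i\pi_i\alpha_iG_i$. We use the same subscript notation for other families of functions. The goal is a list, of size independent of $m$, containing a near minimizer of every $G_\alpha$.

Fix $0<\eta\le1$, and let $\delta=\eta/25$ and $h=\lceil16/\eta^2\rceil$. Let $t$ be the least integer that is at least $h$ and satisfies the hypothesis of Lemma 3, and let $s=10t^2$. Thus $t=O((1+\mathrm{fat}_{c_0\delta}(E))/\eta^2)$. We begin with linear functions.

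▶ **Lemma 6.** *Given $u_1,\dots,u_m\in B^*$, in $2^{O(t)}m\,\mathrm{poly}(d)$ time one can compute a set $Y\subset B$ with $|Y|\le s2^t$ such that the following holds with probability at least $1-2^{t+1-s}$. For every $\alpha\in[0,1]^m$, we have $\min_Yu_\alpha\le\min_Bu_\alpha+\eta$.*

**Proof.** Draw $S=(i_1,\dots,i_t)$ independently from $\pi$, and let
$$Z_S=\Big\{\tfrac1t\textstyle\sum_lb_lu_{i_l}: b\in\{0,1\}^t\Big\}.$$
Fix $\alpha$, and set $b_l=1$ with probability $\alpha_{i_l}$, independently for each $l$. The vectors $b_lu_{i_l}$ are independent, lie in $B^*$, and have mean $u_\alpha$. By symmetrization and Lemma 3, their average has expected distance at most $2\delta$ from $u_\alpha$. So with probability at least $1/2$, the set $Z_S$ has a point within $4\delta$ of $u_\alpha$.

Let $U$ be a maximal subset of $\{u_\alpha:\alpha\in[0,1]^m\}$ whose pairwise distances exceed $8\delta$. By averaging, some $Z_S$ approximates half of $U$ within $4\delta$. The approximating points are distinct, so $|U|\le2^{t+1}$.

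Now let $Z$ be the union of $s$ independent sets $Z_S$. With probability at least $1-2^{t+1-s}$, it approximates all of $U$ within $4\delta$, and hence every $u_\alpha$ within $12\delta$. For each $v\in Z$, use Lemma 4 to find $y_v\in B$ with $v(y_v)\le\min_Bv+\delta$, and let $Y$ consist of these points. If $\|u_\alpha-v\|_*\le12\delta$, then $u_\alpha(y_v)\le\min_Bu_\alpha+25\delta$. ◀

For general convex functions we maintain an estimate $\omega$ of the unknown cluster $\alpha$, and linearize at the optimum for $\omega$. Specifically, **solve**$(\omega)$ applies Lemma 4 to $G_\omega$ and returns
$$x=\sum_e\lambda_ex_e,\qquad \ell_i(y)=\sum_e\lambda_e\big(G_i(x_e)+\nabla G_i(x_e)(y-x_e)\big)\quad(i\in[m]).$$
Each $\ell_i$ is affine with slope in $B^*$. For all $y\in B$,
$$\ell_i(y)\le G_i(y),\qquad |G_i(x)-\ell_i(y)|\le4,\qquad G_\omega(x)\le\ell_\omega(y)+\eta.\tag{1}$$
The first inequality is convexity. The second holds because $G_i$ is 1-Lipschitz and $B$ has diameter 2. The third follows from Lemma 4 and $G_\omega(x)\le\sum_e\lambda_eG_\omega(x_e)$.

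**Algorithm 1** **explore**$(G_1,\dots,G_m,\pi,\eta)$.

```
Ω = {0}
repeat h times
    Ω' = {}
    for each ω in Ω do
        (x, ℓ_1, ..., ℓ_m) = solve(ω); output this tuple.
        Compute Y by Lemma 6 for the slopes of ℓ_1, ..., ℓ_m.
        for each y in Y do
            q_i = G_i(x) − ℓ_i(y) for all i
            Add ω + (η/16)q, with coordinates clipped to [0,1], to Ω'.
    Ω = Ω'
```

▶ **Theorem 7.** *Algorithm 1 outputs $2^{O(th)}$ tuples. It takes $2^{O(th)}m\,\mathrm{poly}(d)$ time and evaluates each $G_i$ at $2^{O(th)}\mathrm{poly}(d)$ points. With probability at least $1/2$, for every $\alpha\in[0,1]^m$ some output tuple satisfies*
$$G_\alpha(x)\le\min_B\ell_\alpha+3\eta\le\min_BG_\alpha+3\eta.\tag{2}$$

**Proof.** The estimates form a tree of degree at most $s2^t\le2^{2t}$, so at most $2^{2th}$ of them are processed. This gives the size and time bounds. As $h\le t$, the probability that any call to Lemma 6 fails is at most $2^{2t^2+t+1-s}\le1/2$. Assume that none fails.

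The second inequality of (2) always holds, by (1). Fix $\alpha$, and define the potential of an estimate as $\sum_i\pi_i(\alpha_i-\omega_i)^2$. Suppose the tuple for $\omega$ violates the first inequality. Take $y\in Y$ with $\ell_\alpha(y)\le\min_B\ell_\alpha+\eta$. For the corresponding vector $q$,
$$\sum_i\pi_i\alpha_iq_i=G_\alpha(x)-\ell_\alpha(y)>2\eta,\qquad \sum_i\pi_i\omega_iq_i=G_\omega(x)-\ell_\omega(y)\le\eta.$$
Since $|q_i|\le4$, adding $(\eta/16)q$ to $\omega$ lowers the potential by more than
$$2\cdot\frac{\eta}{16}\cdot\eta-16\Big(\frac{\eta}{16}\Big)^2=\frac{\eta^2}{16}.$$
Clipping cannot increase it. The potential starts at most 1, so if every output violated (2), some path of length $h$ would end with negative potential. ◀

## 4 k-median and k-means Sets Clustering

Theorem 7 has additive error and applies inside a ball, whereas a cluster may be a tiny fraction of the input. We use a rough solution to remove both restrictions.

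Apply Lemma 5 to the centroids $\mu_i$ with multiplicities $w_i$, obtaining a set $A$ of at most $k$ points. Let $a(i)\in A$ minimize $g_i$ over $A$, and let
$$\Delta=\Big(\sum_iw_i\,g_i(a(i))^z\Big)^{1/z}.$$
By Observation 1, the centroids have optimal cost at most $opt$. Moreover $g_i(\mu_i)\le2g_i(c)$ for every $c$, and $g_i(a(i))\le g_i(\mu_i)+\min_{a\in A}\|\mu_i-a\|$. Hence by the Minkowski and Markov inequalities, with probability at least $9/10$,
$$\Delta\le\kappa\cdot opt^{1/z},\qquad\text{where }\kappa=O(\log(k+1)).\tag{3}$$

Set $\theta=\varepsilon/(78(1+k\kappa))$ and $\eta=\theta^5/(64k)$. For a sufficiently large absolute constant $c_1$, define
$$\gamma=(\varepsilon/k)^{c_1},\qquad K=2^{(k/\varepsilon)^{c_1}(1+\mathrm{fat}_\gamma(E))}.$$
Thus $K$ absorbs the factors $2^{O(th)}\mathrm{poly}(k)$ below. For $Q\subseteq[m]$, let $\Phi_Q(c)=(\sum_{i\in Q}w_ig_i(c)^z)^{1/z}$, and let $\Phi_Q^*$ be its minimum.

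▶ **Lemma 8.** *In $Kn\log^3n\cdot\mathrm{poly}(d)$ time one can compute a set $L$ of at most $K\log^3n$ points such that, with probability at least $9/10$, every $Q\subseteq[m]$ satisfies $\min_L\Phi_Q\le\Phi_Q^*+26\theta(\Phi_Q^*+\Delta)$.*

**Proof.** We enumerate the following triples $(W,H,a)$:

- $W$ is a power of two with $1\le W\le2n$.
- $H>0$ equals $2^j(\Delta+D)/3$, where $0\le j\le\lceil\log_2(3n+6)\rceil$ and $D$ is the distance between two, possibly equal, points of $A$.
- $a$ is a point of $A$.

There are $O(k^3\log^2n)$ triples. For each, let $R=H/W^{1/z}$. Call an index $i$ *tight* if $g_i(a(i))\le\theta R$, and *loose* otherwise. We form a collection of *terms*, each consisting of a function $g_j$ and a weight $w_j$. Each loose $i$ gives the term $(g_i,w_i)$. Each $a'\in A$ gives a term with function $\|\cdot-a'\|$ and weight $W$.

A term is *near* if $g_j(a)\le R/\theta$, and *far* otherwise. On the ball $a+2RB$, a near term has $g_j\le2R/\theta$. Hence with $\Lambda=8R^z/\theta$, the function
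$$G_j(x)=g_j(a+2Rx)^z/\Lambda$$
has subgradients in $B^*$ on $B$. Run Algorithm 1 on the near terms with $\pi_j=w_j/W'$, where $W'$ is their total weight. Put $a+2Rx$ in $L$ for every output $x$, and also put $A$ in $L$. Repeating each run $O(k\log n)$ times makes (2) available for all triples with probability at least $9/10$. The size and time bounds follow from Theorem 7.

Now fix a nonempty $Q$ with optimal center $c^*$. If $\Phi_Q^*+\Delta=0$, then $c^*\in A$ by Observation 1, and we are done. Otherwise we select a triple as follows.

Let $w(Q)=\sum_{i\in Q}w_i$, and take $W$ with $w(Q)\le W<2w(Q)$. Since $\|a(i)-c^*\|\le g_i(a(i))+g_i(c^*)$, Minkowski's inequality gives
$$\Big(\sum_{i\in Q}w_i\|a(i)-c^*\|^z\Big)^{1/z}\le\Phi_Q^*+\Delta.\tag{4}$$
Let $D$ be the diameter of $\{a(i):i\in Q\}$. As $w_i\ge1$, (4) implies $D\le2(\Phi_Q^*+\Delta)$. Using one of these $a(i)$ as the center shows $\Phi_Q^*\le\Delta+nD$. Therefore $(\Delta+D)/3\le\Phi_Q^*+\Delta\le(n+2)(\Delta+D)$, and we can take $H$ with
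$$\Phi_Q^*+\Delta\le H\le2(\Phi_Q^*+\Delta).$$
Finally, by (4) we can take $a\in A$ with $\|a-c^*\|\le H/w(Q)^{1/z}\le2R$.

For this triple the loose indices have total weight at most $\Delta^z/(\theta R)^z\le W/\theta^2$. So $W'\le2kW/\theta^2$, which gives
$$4\eta\Lambda W'\le\theta^2H^z\le(\theta H)^z.\tag{5}$$

We represent $Q$ by a fractional cluster of terms. For loose $i$, let $\alpha_i=1$ if $i\in Q$ and $\alpha_i=0$ otherwise. For $a'\in A$, let $\alpha_{a'}W$ be the total weight of the tight $i\in Q$ with $a(i)=a'$. Define $\Psi(c)=(\sum_j\alpha_jw_jg_j(c)^z)^{1/z}$, summing over all terms. For tight $i$, Observation 1 gives $\big|g_i(c)-\|c-a(i)\|\big|\le\theta R$. Thus for every $c$,
$$|\Psi(c)-\Phi_Q(c)|\le\theta RW^{1/z}=\theta H.\tag{6}$$

By (2) and (5), some $c\in L\cap(a+2RB)$ satisfies
$$\sum_{j\text{ near}}\alpha_jw_jg_j(c)^z\le\sum_{j\text{ near}}\alpha_jw_jg_j(c^*)^z+(\theta H)^z.\tag{7}$$
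A far term has $g_j(c^*)\ge g_j(a)-2R\ge R/(2\theta)$, and so
$$g_j(c)\le g_j(a)+2R\le g_j(c^*)+4R\le(1+8\theta)g_j(c^*).\tag{8}$$
Together, (7) and (8) give $\Psi(c)\le(1+8\theta)\Psi(c^*)+\theta H$. Applying (6) twice, and using $\theta\le1/4$ and $\Phi_Q(c^*)\le H$,
$$\Phi_Q(c)\le(1+8\theta)(\Phi_Q(c^*)+\theta H)+2\theta H\le\Phi_Q(c^*)+13\theta H.\tag{9}$$
The claim follows from $H\le2(\Phi_Q^*+\Delta)$. ◀

▶ **Theorem 9.** *For any norm and any $\beta\in\{1,2,\infty\}$, in $Kn\log^3n\cdot\mathrm{poly}(d)$ time one can compute a set $L$ of at most $K\log^3n$ points such that, with probability at least $4/5$,*
$$pcost(\mathcal Q,L)\le(1+\varepsilon)\,pcost(\mathcal Q)\quad\text{for every partition $\mathcal Q$ into $k$ parts.}$$

**Proof.** Assume that (3) and the conclusion of Lemma 8 hold. Apply the lemma to each part, and use Minkowski's inequality and $opt\le pcost(\mathcal Q)$ to get
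$$pcost(\mathcal Q,L)^{1/z}\le(1+26\theta)\,pcost(\mathcal Q)^{1/z}+26\theta k\Delta\le(1+\varepsilon/3)\,pcost(\mathcal Q)^{1/z}.$$
Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ◀

▶ **Corollary 10.** *For any norm, a $(1+\varepsilon)$-approximation for $cost_{1,\beta}$ can be computed with probability at least $4/5$ in $K^{O(k)}n^{1+o(1)}\mathrm{poly}(d)$ time.*

*Suppose instead that only certain partitions are allowed, and that the cheapest allowed partition for a given $k$-tuple of centers can be found in time $T$. Then the constrained problem has a $(1+\varepsilon)$-approximation in $K^{O(k)}n^{o(1)}(n\,\mathrm{poly}(d)+T)$ time, with the same probability.*

**Proof.** Try every tuple in $L^k$, and apply Theorem 9 to an optimal allowed partition. The factor $(\log n)^{3k}$ is $n^{o(1)}$ when $k\le\sqrt{\log n}$, and is at most $k^{6k}$ otherwise. ◀

For example, minimum cost flow handles upper and lower bounds on the number of sets in each cluster.

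▶ **Remark 11.** The functionals in Definition 2 satisfy $\|\sum_i\sigma_i\varphi_i\|_*\ge\gamma M$ for all $\sigma$. So estimates for random signed sums bound $\mathrm{fat}_\gamma$.

- A space has *type* $p$ with constant $T_p$ if $\mathbb E\|\sum_i\sigma_ix_i\|\le T_p(\sum_i\|x_i\|^p)^{1/p}$ for all finite sequences. The type is *nontrivial* if $p>1$. If the dual of $E$ has type $p>1$, then $\mathrm{fat}_\gamma(E)\le(T_p/\gamma)^{p/(p-1)}$, and Corollary 10 is an efficient scheme. This covers the $\ell_r$ and Schatten $r$-norms for fixed $1<r<\infty$ [15, 21].
- For $\ell_1$ and the trace norm, the expected dual norm is $O(\sqrt{M\log 2d})$ [23]. Hence $\mathrm{fat}_\gamma=O(\gamma^{-2}\log 2d)$, and the time is polynomial for fixed $k$ and $\varepsilon$.

### 4.1 Thinning the Sets

No small subset of a point set need preserve $f_\infty$ at every center. For the standard basis of Euclidean space, deleting $e_j$ lowers the cost at $-e_j$ from $2$ to $\sqrt2$. Nevertheless, the certificates of Section 3 preserve the cost of every partition.

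▶ **Theorem 12.** *For $\beta=\infty$ there are nonempty subsets $P_i'\subseteq P_i$, each of size at most $K\log^3n$, whose partition costs satisfy $(1-\varepsilon)\,pcost(\mathcal Q)\le pcost'(\mathcal Q)\le pcost(\mathcal Q)$ for every partition $\mathcal Q$ into $k$ parts.*

**Proof.** Fix an execution in which (3) holds and (2) is available for every triple. Every function $\ell_i$ output for a loose index $i$ is a convex combination of tangents. Each tangent lies below $\|a+2Rx-p\|/\Lambda$ for a single point $p\in P_i$.

Sample $t$ of these tangents according to their weights. The average slope has expected error at most $2\delta$, as in Lemma 6. The values at $0$ lie in $[G_i(0)-2,G_i(0)]$, so their average has expected error at most $1/\sqrt t\le\eta/4$. Hence some $t$ tangents have average at least $\ell_i-\eta$ throughout $B$. Put their points in $P_i'$, and do this for every output tuple. For every $i$ and every $a\in A$, also add a point of $P_i$ furthest from $a$.

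Use primes for the thinned instance. Then $g_i'\le g_i$, with equality on $A$, and $G_j'\ge\ell_j-\eta$ on $B$ for every near term and output tuple.

Given $Q$ with $\Phi_Q^*>0$, choose $W$ and $H$ as in Lemma 8, and let $c'$ minimize $\Phi_Q'$. As $\Phi_Q'(c')\le\Phi_Q^*$, inequality (4) holds for $c'$, so we can choose $a$ with $\|a-c'\|\le2R$. Inequality (6) holds for both instances.

Now (7) and (8) hold with $g_j'(c')$ in place of $g_j(c^*)$. For (7), the error in (2) grows to $4\eta$, which (5) allows. For (8), use $g_j(a)=g_j'(a)$. So (9) becomes
$$\Phi_Q^*\le\Phi_Q(c)\le\Phi_Q'(c')+26\theta(\Phi_Q^*+\Delta).$$
Summing over the parts and using (3) completes the proof. ◀

## 5 A Lower Bound for Two Centers

Equip $E\times\mathbb{R}^N$ with the norm $\|(y,\xi)\|_\oplus=\max(\|y\|,\|\xi\|_2)$. We hide one of exponentially many good clusterings in a perturbation of this norm.

▶ **Theorem 13.** *Let $E$ be any finite dimensional normed space, $0<\gamma\le1$, and $M=\mathrm{fat}_\gamma(E)\ge1$. For some $N=O(M+\gamma^{-2})$, there are $N$ points in $E\times\mathbb{R}^N$ and a family of norms between $\|\cdot\|_\oplus$ and $2\|\cdot\|_\oplus$ with the following property.*

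*Any algorithm that, for every norm in the family, returns a $(1+\gamma/25)$-approximation for 2-median with probability at least $2/3$, makes at least $e^{M/8}/3-2N$ oracle calls in the worst case. The same holds for 2-means.*

**Proof.** Let $\rho=\gamma/2$. By Definition 2 there are $\varphi_1,\dots,\varphi_M\in B^*$ and vectors $v_\sigma$ with $\|v_\sigma\|\le1/2$ and $\varphi_i(v_\sigma)=\rho\sigma_i$. Let $v$ be the vector for $\sigma=(1,\dots,1)$. For $\tau\in\{\pm1\}^M$, let $\psi_\tau=\frac1M\sum_i\tau_i\varphi_i\in B^*$.

Let $T$ be the least positive integer with $N=3MT\ge(72/\rho)^2$. We label the indices $j\in[N]$. For each $i\in[M]$ and $b\in\{\pm1\}$, exactly $T$ indices get label $(i,b)$. The other $MT$ indices get label $0$.

- An index $j$ with label $(i,b)$ has the point $p_j=(bv,e_j)$ and the seminorm $|\xi_j|+|\varphi_i(y)|$.
- An index $j$ with label $0$ has the point $p_j=(0,e_j)$ and, for every $\tau$, the seminorm $(1-\rho/2)|\xi_j|+|\psi_\tau(y)|$.

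Let $|\cdot|_0$ be the maximum of $\|\cdot\|_\oplus$ and all these seminorms. For $\sigma\in\{\pm1\}^M$, define $|\cdot|_\sigma$ in the same way, but omit every $\tau$ with $|\langle\tau,\sigma\rangle|>M/2$. The family consists of the norms $|\cdot|_\sigma$, which lie in the required range.

First, we show that under $|\cdot|_\sigma$ every point is within distance 1 of one of the centers $(\pm v_\sigma,0)$. Assign label $(i,b)$ to $(b\sigma_iv_\sigma,0)$, and label $0$ to $(v_\sigma,0)$. The center minus $p_j$ is then $(y,-e_j)$ with $\|y\|\le1$. So $\|\cdot\|_\oplus$ and the seminorms of all other indices are at most 1. The seminorms of $j$ are also at most 1, because $\varphi_i(y)=0$ for label $(i,b)$, and $|\psi_\tau(y)|=\rho|\langle\tau,\sigma\rangle|/M\le\rho/2$ for label $0$. Thus both objectives have optimum at most $N$.

Next, we show that under $|\cdot|_0$ any two centers cost at least $(1+\gamma/24)N$. Define penalties for the labels by
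$$r_{i,b}(y)=|\varphi_i(y)-b\rho|,\qquad r_0(y)=\max\Big(0,\ \frac1M\sum_i|\varphi_i(y)|-\frac\rho2\Big).$$
The distance from a center $(y,\xi)$ to $p_j$ is at least $1+r(y)-|\xi_j|$, where $r$ is the penalty for the label of $j$. If $\|\xi\|_2\ge3$, then all distances from this center are at least 2. Otherwise $\sum_j|\xi_j|\le3\sqrt N$. So take two centers with first components $y,y'$, and write $\bar r=\min(1,r(y),r(y'))$. Their sum of distances is at least
$$N-6\sqrt N+T\Big(M\bar r_0+\sum_{i,b}\bar r_{i,b}\Big).\tag{10}$$

We claim that the expression in parentheses is at least $M\rho/2$. This is clear if $\bar r_0=1$, so by symmetry assume $\bar r_0=r_0(y)$. For each $i$,
$$\bar r_{i,1}+\bar r_{i,-1}\ge\rho-|\varphi_i(y)|.$$
Indeed, this is immediate if either minimum equals 1 or is attained at $y$. If both are attained at $y'$, the left side is at least $2\rho$. Summing over $i$ and adding $Mr_0(y)$ proves the claim.

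By (10), the mean distance is at least $1+\rho/6-6/\sqrt N\ge1+\gamma/24$. By Jensen's inequality, so is the mean squared distance.

Finally, we specify the oracles. On query $x$, the oracle for $|\cdot|_0$ selects a term attaining the maximum, by a fixed rule, and returns its value and a subgradient. The oracle for $|\cdot|_\sigma$ gives the same answer whenever that term was not omitted, and this answer is valid. For uniform $\sigma$, Hoeffding's inequality shows that any fixed term is omitted with probability at most $2e^{-M/8}$.

Suppose the algorithm makes at most $q$ calls. Append $2N$ calls that evaluate its output. Fix its random bits and run it on $|\cdot|_0$, stopping after at most $q+2N$ calls. These queries do not depend on $\sigma$. So the run on $|\cdot|_\sigma$ is identical, except with probability at most $2(q+2N)e^{-M/8}$. An identical run has output cost at least $(1+\gamma/24)N$, and therefore fails. Hence $2(q+2N)e^{-M/8}\ge2/3$. ◀

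▶ **Remark 14.** The construction essentially preserves the fat-shattering dimension. Suppose $M'$ functionals satisfy Definition 2 at scale $\gamma'$ for a norm between $\|\cdot\|_\oplus$ and $2\|\cdot\|_\oplus$. Split each into its two components, which have dual norm at most 2. If Lemma 3 applies to $E$ with $t=M'$ and $\delta=\gamma'/4$, then $\gamma'M'\le\gamma'M'/2+2\sqrt{M'}$. In either case,
$$M'=O\big((1+\mathrm{fat}_{c_0\gamma'/4}(E))/\gamma'^2\big).$$
So the single exponential dependence in Corollary 10 is optimal, up to a change of scale and factors in the exponent that depend only on $k$ and $\varepsilon$.

### 5.1 Which Norms Admit Efficient Schemes

For an infinite dimensional Banach space $X$, let $\mathcal N_D(X)$ be the class of finite dimensional normed spaces that embed linearly in $X$ with distortion at most $D$. We use two classical facts, for which see [15]. First, $X$ has nontrivial type if and only if $X^*$ does. Second, if $X$ does not have nontrivial type, then it contains every $\ell_1^d$ with distortion arbitrarily close to 1.

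▶ **Theorem 15.** *For an infinite dimensional Banach space $X$, the following are equivalent.*

1. *$X$ has nontrivial type.*
2. *For every $D$ and $\beta\in\{1,2,\infty\}$, there is a randomized $(1+\varepsilon)$-approximation for $cost_{1,\beta}$ on $\mathcal N_D(X)$ with running time $F(k,\varepsilon)\,n^{1+o(1)}\mathrm{poly}(d)$.*
3. *On $\mathcal N_5(X)$, either 2-median or 2-means has a randomized $(1+\varepsilon)$-approximation making $F(\varepsilon)(nd)^{c}$ oracle calls, where $c$ does not depend on $\varepsilon$.*

**Proof.** Assume 1, so that $X^*$ has type $p>1$. The dual of any $E\in\mathcal N_D(X)$ is within distortion $D$ of a quotient of $X^*$, and type passes to quotients. By Remark 11, $\mathrm{fat}_\gamma(E)$ is bounded in terms of $X$, $D$ and $\gamma$. Corollary 10 then gives 2. Taking singleton sets shows that 2 implies 3.

Now suppose 1 fails. For positive integers $r$ and $l$, let $E=\ell_1^{r2^l}$, with basis vectors $e_{b,\tau}$ for $b\in[r]$ and $\tau\in\{\pm1\}^l$. For $b\in[r]$ and $i\in[l]$, let $\varphi_{b,i}(e_{b',\tau})$ be $\tau_i$ if $b'=b$, and 0 otherwise. These $rl$ functionals have norm 1. For any sign vectors $\sigma^1,\dots,\sigma^r$, the functional $\varphi_{b,i}$ takes the value $\sigma_i^b/r$ on the unit vector $\frac1r\sum_{b'}e_{b',\sigma^{b'}}$. Thus $\mathrm{fat}_{1/r}(E)\ge rl$.

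The norms of Theorem 13 for this $E$ are within distortion 4 of $\|y\|_1+\|\xi\|_2$. The latter embeds isometrically in $L_1$, hence almost isometrically in some $\ell_1^{d'}$, and hence in $X$. So these norms belong to $\mathcal N_5(X)$.

Given $c$, fix $r>16c$ and $\varepsilon=1/(25r)$, and let $l$ grow. As $\mathrm{fat}_\gamma(E)\le\dim E$, the instances have $n,d=O_r(2^l)$. So 3 would allow only $O_r(4^{cl})$ calls, while Theorem 13 requires $e^{rl/8}/3-O_r(2^l)$. We may assume $c\ge1$, so this is a contradiction for large $l$. ◀

## References

1. F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *FOCS*, 2023.
2. M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 6(4), 2010.
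3. D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, 2007.
4. A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained k-means problem. *Theory Comput. Syst.*, 62(1), 2018.
5. V. Cohen-Addad, Karthik C. S., and E. Lee. On approximability of clustering problems without candidate centers. In *SODA*, 2021.
6. V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In *FOCS*, 2023.
7. H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. In *SODA*, 2015.
8. A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
9. J. Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 279, 1983.
10. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2), 1999.
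11. Md. B. Hossain and B. Raichel. Clustering point sets revisited. In *WADS*, 2025. doi:10.4230/LIPIcs.WADS.2025.38.
12. G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.
13. R. C. James. Nonreflexive spaces of type 2. *Israel J. Math.*, 30, 1978.
14. A. Kumar, Y. Sabharwal, and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM*, 57(2), 2010.
15. B. Maurey. Type, cotype and K-convexity. In *Handbook of the Geometry of Banach Spaces*, volume 2. North-Holland, 2003.
16. S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 152, 2003.
17. A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 35(1), 2010.
18. R. Ostrovsky and Y. Rabani. Polynomial-time approximation schemes for geometric min-sum median clustering. *J. ACM*, 49(2), 2002.
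19. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
20. K. Sridharan and A. Tewari. Convex games in Banach spaces. In *COLT*, 2010.
21. N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.*, 50, 1974.
22. L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.
23. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8(1–2), 2015.
24. G. Xu and J. Xu. Efficient approximation algorithms for clustering point-sets. *Computational Geometry*, 43(1), 2010.
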